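\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Sharp asymptotic constants in the Alicki-Fannes-Winter bound under an energy constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shirokov proved the continuity bound $C\eps F(E/\eps)+Dg(\eps)$ for a class of locally almost affine functions on quasi-classical states of energy at most $E$, where $F$ is the maximal entropy at a given energy. We determine the leading term, as $\eps\to0$, of the modulus of continuity of this class on \emph{all} states of energy at most $E$. We assume that $F$ is asymptotically equivalent to a function which is concave in log-log coordinates. The matching lower bound also requires $D>0$ and an unconstrained infinite-dimensional subsystem.

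For multi-mode oscillators and fixed $E$, the constant $C$ must be multiplied by exactly $1.0361\ldots$, an explicit algebraic number. If $F(x)\sim ax^\theta$ with $0<\theta<1$, the factor is exactly $5/4$. For functions whose upper and lower entropic estimates are symmetric, the factor is $1$. We also give a non-asymptotic bound which needs only the Gibbs condition. The main tool reduces weighted trace norm inequalities to two energy levels.
\end{abstract}

\tableofcontents

\section{Introduction}

The Alicki-Fannes-Winter technique \cite{AF,W} turns approximate affinity of a function of a quantum state into a continuity bound. In infinite dimensions it meets an obstacle: the positive and negative parts of $\rho-\sigma$ may have much larger energy than $\rho$ and $\sigma$.

Shirokov \cite{Sh} observed that this obstacle disappears for quasi-classical states, in particular for commuting ones. His Theorem 2A concerns the class $\widehat L^m_n(C,D)$, recalled in Section 2, and gives
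\begin{equation}\label{source}
|f(\rho)-f(\sigma)|\le C\eps F(E/\eps)+Dg(\eps).
\end{equation}
Here both states have energy at most $E$, the total variation distance between their representing measures is at most $\eps$, $F$ is the maximal entropy at a given energy, and $g(x)=(x+1)\ln(x+1)-x\ln x$. The term $g(\eps)$ was later replaced by the binary entropy \cite{Sh24,Sh25}, which does not affect the leading order.

For arbitrary states at trace distance at most $\eps$, the published bounds for the whole class \cite{Ad,Adv,CBM,QC} are weaker, and they require $F(x)=o(\sqrt x)$. The sharpest of them, \cite[Theorem 1]{Adv} for $m=1$, has in place of $C\eps F(E/\eps)$ a term which is at least $C\eps(1+4t)F(E/(\eps t)^2)$, where $t$ is a free parameter. Optimal bounds are known for some individual functions, such as the von Neumann entropy under an energy constraint \cite{BDJS} and the conditional entropy in finite dimensions \cite{BCKLZ}. Their proofs use special properties of these functions.

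We find the optimal replacement for (\ref{source}) on arbitrary states, up to a factor $1+o(1)$ as $\eps\to0$ (Theorem \ref{exact}). It is given by a maximum over two scalar parameters. The theorem assumes a regularity condition (R) on the growth of $F$. Its optimality part also assumes that $D>0$ and that there is an unconstrained infinite-dimensional subsystem. For fixed $E$ the leading terms in two basic cases are as follows.

\begin{center}\small
\begin{tabular}{l|c|c}
 & $\ell$-mode oscillator & $F(x)\sim ax^\theta$, $0<\theta<1$\\ \hline
commuting states \cite{Sh,Sh25} & $(C\ell+D)\,\eps\ln\frac1\eps$ & $C\eps F(E/\eps)$\\[3pt]
all states \cite{Adv} & $(2C\ell+D)\,\eps\ln\frac1\eps$ & order $\eps^{1-2\theta}$, for $\theta<\frac12$\\[3pt]
all states, exact value & $(\kappa_0C\ell+D)\,\eps\ln\frac1\eps$ & $\frac54\,C\eps F(E/\eps)$
\end{tabular}
\end{center}
The constant in the last row is
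\begin{equation}\label{kappa0}
\kappa_0=1+\max_{0\le\xi\le1}\frac{\xi^2(1-\xi)^2}{2-\xi^2}=1.0361\ldots
\end{equation}
So (\ref{source}) is false for non-commuting states, but for oscillators its leading term has to be increased by less than four percent. Under (R), no increase of the leading term is needed for functions with symmetric entropic estimates, such as the coherent information of a channel.

Theorem \ref{explicit} is a non-asymptotic bound which tends to zero with $\eps$ under the Gibbs condition alone. All our results constrain both states. The one-sided bounds of \cite[Theorem 2B]{Sh} are not considered.

The upper bounds come from applying the Alicki-Fannes-Winter argument to an energy-weighted Jordan decomposition. This leads to a matrix problem with two trace norm constraints, which reduces without loss to $2\times2$ matrices (Lemma \ref{two}). For the lower bound we convert the extremal matrices into functions of the class.

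\section{Preliminaries}

Consider a system $A_1\ldots A_n$ with separable Hilbert spaces. Fix $m\le n$ and put $A=A_1\ldots A_m$ and $B=A_{m+1}\ldots A_n$. Let $S$ be the von Neumann entropy, $h_2$ the binary entropy, and $C_m(\rho)=\sum_{k=1}^mS(\rho_{A_k})$.

For $c^+,c^-,D\ge0$, let $L(c^+,c^-,D)$ be the set of real functions $f$ on the states with $C_m(\rho)<\infty$ such that
\begin{gather}
-c^-C_m(\rho)\le f(\rho)\le c^+C_m(\rho),\label{dom}\\
-d^-h_2(p)\le f(p\rho+(1-p)\sigma)-pf(\rho)-(1-p)f(\sigma)\le d^+h_2(p)\label{laa}
\end{gather}
for all such $\rho,\sigma$ and all $p\in[0,1]$, with some $d^\pm\ge0$ satisfying $d^++d^-=D$. We call the middle term of (\ref{laa}) the \emph{defect} of $f$.

The class $L^m_n(C,D)$ of \cite{CBM,Sh} is the union of these sets over $c^++c^-=C$. The class $\widehat L^m_n(C,D)$ also contains pointwise infima and suprema of families of such functions. A continuity bound valid on the whole of $L^m_n(C,D)$ passes to $\widehat L^m_n(C,D)$.

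Replacing $f$ by $-f$ if necessary, we always assume that $c^+\ge c^-$ and $C=c^++c^->0$. Put
\begin{equation}\label{kappa}
\kappa=c^++\frac{C^2}{4c^+}=C+\frac{(c^+-c^-)^2}{4c^+}.
\end{equation}
Then $C\le\kappa\le\min\{\frac54C,\,2c^+\}$.

The systems $A_1,\ldots,A_m$ are infinite-dimensional. Their Hamiltonians $H_{A_k}$ are densely defined, have minimal eigenvalue $0$, and satisfy the Gibbs condition $\Tr e^{-\beta H_{A_k}}<\infty$ for all $\beta>0$. We write $H$ for their sum, regarded as an operator on $A$ or on $AB$. The letter $E$ denotes a bound on $\Tr H\rho$, which is written $mE$ in \cite{Sh}. Let
$$F(x)=\max\{S(\omega_A): \Tr H\omega_A\le x\}.$$
We use the following standard facts (see \cite[Sections 2 and 3.2]{Sh}). The maximum is attained at the Gibbs state of energy $x$. The function $F$ is concave, strictly increasing and unbounded, and $F(x)=o(x)$. The function $q\mapsto qF(x/q)$ is nondecreasing. Finally, $C_m(\rho)\le F(\Tr H\rho)$.

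Our object of study is
$$
\Omega(E,\eps)=\sup\big\{|f(\rho)-f(\sigma)|:\ f\in L(c^+,c^-,D),\ \Tr H\rho,\Tr H\sigma\le E,\ \tfrac12\|\rho-\sigma\|_1\le\eps\big\}.
$$

\medskip\noindent\textbf{Weights.}
Let $\Delta=\alpha-\beta$ with positive trace class operators $\alpha,\beta$. Let $N$ be a positive operator with bounded inverse such that $\Tr N(\alpha+\beta)<\infty$. Put
$$\Delta_N=N^{1/2}\Delta N^{1/2},\qquad \Delta^N_\pm=N^{-1/2}[\Delta_N]_\pm N^{-1/2}.$$
Here $[\,\cdot\,]_\pm$ are the positive and negative parts, and $N^{1/2}\alpha N^{1/2}$ means $YY^*$ with $Y=N^{1/2}\alpha^{1/2}$. Then
\begin{equation}\label{jordan}
\begin{gathered}
\Delta=\Delta^N_+-\Delta^N_-,\qquad \Tr N\Delta^N_\pm=\Tr[\Delta_N]_\pm,\\
\Tr[\Delta_N]_+\le\Tr N\alpha,\qquad \Tr[\Delta_N]_-\le\Tr N\beta .
\end{gathered}
\end{equation}
For a Hermitian $Z$ define
$$\Psi(Z)=c^+\Tr[Z]_++c^-\Tr[Z]_-=\tfrac C2\|Z\|_1+\tfrac{c^+-c^-}2\Tr Z .$$
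The functional $\Psi$ is sublinear, does not increase under pinching, and is at most $c^+\|Z\|_1$. For matrices, $\Psi(\Delta_N)$ is nondecreasing in $N$, because $\Tr[\Delta_N]_\pm=\max\{\pm\Tr X\Delta:0\le X\le N\}$. If $Z$ is a $2\times2$ matrix with $\det Z\le0$, then
\begin{equation}\label{psi2}
\Psi(Z)=\tfrac C2\sqrt{(\Tr Z)^2+4|\det Z|}+\tfrac{c^+-c^-}2\Tr Z .
\end{equation}

\medskip\noindent\textbf{Regular growth.}
Call a continuous function $G:[1,\infty)\to(0,\infty)$ \emph{regular} if $t\mapsto\ln G(e^t)$ is concave with slopes in $[0,1]$. Let $\vartheta(x)$ be its right derivative at $t=\ln x$, and let $\theta=\lim_{x\to\infty}\vartheta(x)$. Concavity gives
\begin{equation}\label{slope}
T^\theta G(w)\le G(Tw)\le T^{\vartheta(x)}G(w)\qquad(w\ge x,\ T\ge1).
\end{equation}
It also shows that $G(x/s)G(xs)$ is nonincreasing in $s\in[1,x]$, and that for $w,w',x\geq1$
\begin{equation}\label{tangent}
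\sqrt{G(w)G(w')}\le G(\sqrt{ww'})\le G(x)\Big(1-\vartheta(x)+\vartheta(x)\frac{\sqrt{ww'}}x\Big).
\end{equation}
The asymptotic results use the condition
\begin{itemize}
\item[(R)] $F(x)\sim G(x)$ as $x\to\infty$, for some regular function $G$.
\end{itemize}
Under (R) we have $\theta<1$, since $F(x)=o(x)$. For an $\ell$-mode oscillator $F(x)\sim\ell\ln x$ (see \cite{W,Adv}), and we take $G(x)=\ell\ln(ex)$. Condition (R) also holds if $F(x)\sim a(\ln x)^q$ with $q>0$, or if $F(x)\sim ax^\theta$ with $0<\theta<1$.

The extremal configuration is built from the matrix
$$
Z_u=\begin{pmatrix}-u&\sqrt{1-u}&0\\ \sqrt{1-u}&0&0\\0&0&u\end{pmatrix},\qquad 0\le u\le1,
$$
whose eigenvalues are $1-u$, $-1$ and $u$. For $K=\diag(k_0,k_1,k_2)$ put
\begin{equation}\label{phi}
\begin{split}
\phi_u(k_0,k_1,k_2)&=\Psi(K^{1/2}Z_uK^{1/2})\\
&=c^+uk_2+\tfrac C2\sqrt{u^2k_0^2+4(1-u)k_0k_1}-\tfrac{c^+-c^-}2uk_0 .
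\end{split}
\end{equation}
This function is homogeneous and nondecreasing in each $k_j$. For a regular $G$ and $x\ge\mu\ge1$ define
\begin{equation}\label{Lambda}
\Lambda(x,\mu)=\max\big\{\phi_u\big(G(x/s),G(xs),G(x)\big):\ 0\le u\le1,\ 1\le s\le x/\mu\big\}.
\end{equation}
Then
\begin{equation}\label{Lrange}
C\,G(x)\le\Lambda(x,\mu)\le\kappa\,G(x).
\end{equation}
The first inequality is the choice $s=1$. For the second, replace $k_0k_1$ in (\ref{phi}) by its upper bound $k_2^2$. The resulting expression is convex in $k_0\in[0,k_2]$. Its values at the endpoints are $(c^+u+C\sqrt{1-u})k_2\le\kappa k_2$ and $Ck_2$.

\section{The Alicki-Fannes-Winter method with energy weights}

\subsection{Basic lemmas}

We first bound $C_m$ by a linear functional. For $\mu>0$ put
$$W_\mu=\max\{H,\mu\},\qquad \lambda_\mu=\frac{1+m\,g(F(\mu))}{F(\mu)},$$
where the maximum is taken in the functional calculus. Note that $\lambda_\mu\to0$ as $\mu\to\infty$.

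\begin{lemma}\label{lin}
Every state $\tau$ satisfies $C_m(\tau)\le(1+\lambda_\mu)\Tr F(W_\mu)\tau$.
\end{lemma}

\begin{proof}
Assume that $u=\Tr F(W_\mu)\tau$ is finite. Measure $A_1,\ldots,A_m$ in eigenbases of their Hamiltonians. Let $X_1,\ldots,X_m$ be the outcomes, $\mathcal E$ their total energy, and $J=\lfloor F(\max\{\mathcal E,\mu\})\rfloor$. Writing $S$ also for the Shannon entropy, we have
$$S(\tau_{A_k})\le S(X_k)\le S(X_k|J)+S(J).$$
On the event $J=j$ we have $F(\mathcal E)<j+1$. The product of the conditional marginals has the same mean energy as the conditional distribution. Hence $\sum_kS(X_k|J=j)\le j+1$.

The variable $J$ is a nonnegative integer with mean at most $u$, so $S(J)\le g(u)$. Thus $C_m(\tau)\le u+1+mg(u)$. It remains to note that $u\ge F(\mu)$ and that $(1+mg(u))/u$ is decreasing.
\end{proof}

Let $\cC$ be the cone of positive trace class operators $\alpha$ with $\Tr F(H)\alpha<\infty$. By Lemma \ref{lin}, the function $C_m$ and every $f\in L(c^+,c^-,D)$ extend to finite positively homogeneous functions on $\cC$.

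The next lemma applies the argument of \cite{AF,W} twice. As a result, the traces of the operators in a decomposition of $\rho-\sigma$ enter the remainder only through a logarithm.

\begin{lemma}\label{afw}
Let $f\in L(c^+,c^-,D)$ and let $\rho,\sigma\in\cC$ be states. Suppose that $\rho-\sigma=\sum_{i=1}^r(\alpha_i-\beta_i)$, where $\alpha_i,\beta_i\in\cC$ have traces at most $t$ and $\Tr[\alpha_i-\beta_i]_\pm\le\eps$. Then
$$
f(\rho)-f(\sigma)\le\sum_{i=1}^r\big(c^+C_m(\alpha_i)+c^-C_m(\beta_i)\big)+D\big(g(r\eps)+r\eps\ln r+r\eps\,g(t/\eps)\big).
$$
\end{lemma}

\begin{proof}
The function $h(x,y)=(x+y)h_2(\frac x{x+y})=y\,g(x/y)$ is symmetric and nondecreasing in each argument. Suppose that $a-b=a'-b'$ with $a,b,a',b'\in\cC$, where $\Tr a,\Tr b\le x$ and $\Tr a',\Tr b'\le y$. Applying (\ref{laa}) to both sides of $a+b'=a'+b$ gives
\begin{equation}\label{cmp}
f(a)-f(b)\le f(a')-f(b')+Dh(x,y).
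\end{equation}

The Jordan parts of $\Delta_i=\alpha_i-\beta_i$ need not lie in $\cC$, so we use the weight $N=I+\delta F(H)$. For $\alpha\in\cC$ we have $\|(N^{1/2}-I)\alpha^{1/2}\|_2^2\le\delta\Tr F(H)\alpha$. Hence $(\Delta_i)_N\to\Delta_i$ in trace norm as $\delta\to0$. Fix $\eps'>\eps$. For small $\delta$, (\ref{jordan}) gives $\Delta_i=a_i-b_i$ with $a_i,b_i\in\cC$ of trace at most $\eps'$. Now
\begin{align*}
f(\rho)-f(\sigma)&\le f\big(\textstyle\sum_ia_i\big)-f\big(\sum_ib_i\big)+Dg(r\eps')\\
&\le\textstyle\sum_i\big(f(a_i)-f(b_i)\big)+Dg(r\eps')+Dr\eps'\ln r\\
&\le\textstyle\sum_i\big(f(\alpha_i)-f(\beta_i)\big)+Dg(r\eps')+Dr\eps'\ln r+Dr\,h(t,\eps').
\end{align*}
The first and third steps use (\ref{cmp}), and the second iterates (\ref{laa}). Apply (\ref{dom}) and let $\eps'\to\eps$.
\end{proof}

For the decomposition (\ref{jordan}) with a weight $K$, the main term is controlled by $\Psi(\Delta_K)$. We have to estimate it using both the trace distance and the energy. The next lemma shows that two energy levels suffice for this. It is similar in spirit to Doyle's exactness theorem for the structured singular value with few blocks \cite{Doyle} and to Arveson's distance formula \cite{Arv}. We give a direct proof.

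\begin{lemma}\label{two}
Let $K,W$ be positive definite diagonal matrices, $R$ a real diagonal matrix, and $c,p_0,p_1\ge0$. Suppose that
\begin{equation}\label{master}
c\|\Delta_K\|_1+\Tr R\Delta\le p_0\|\Delta\|_1+p_1\|\Delta_W\|_1
\end{equation}
for all real symmetric $\Delta$ supported on at most two coordinates. Then (\ref{master}) holds for all Hermitian $\Delta$.
\end{lemma}

\begin{proof}
Write $\|a\|_N=\|N^{1/2}a\|$. We first show that all vectors $a,b$ satisfy
\begin{equation}\label{vec}
c\|a\|_K\|b\|_K\le p_0\|a\|\|b\|+p_1\|a\|_W\|b\|_W-\operatorname{Re}\langle b,Ra\rangle .
\end{equation}
Replacing $a_i$ by $|a_i|$ and $b_i$ by $\pm|b_i|$, with the sign of $R_{ii}$, we may assume that $a,b$ are real. For real vectors, $\frac12(|a\rangle\langle b|+|b\rangle\langle a|)$ has trace norm $\|a\|\|b\|$. So the hypothesis gives (\ref{vec}) when $a$ and $b$ are supported on the same two coordinates.

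In general, discard the coordinates with $a_i=b_i=0$. For $x_i\ge0$ put $a(x)=(\sqrt{x_i}\,a_i)_i$ and $b(x)=(\sqrt{x_i}\,b_i)_i$. The two linear equations
$$\|a(x)\|^2_K=\|a\|_K^2,\qquad\|b(x)\|^2_K=\|b\|_K^2$$
cut out a bounded polytope containing $(1,\ldots,1)$. The right side of (\ref{vec}), evaluated at $a(x),b(x)$, is concave in $x$, because a geometric mean of two nonnegative linear functions is concave. It therefore attains its minimum at a vertex. A vertex has at most two nonzero coordinates, and the left side is constant on the polytope. This proves (\ref{vec}).

Next we find one decomposition $\Delta=\sum_k|a_k\rangle\langle b_k|$ which is optimal for two norms at once:
\begin{equation}\label{simult}
\sum_k\|a_k\|\|b_k\|\le\|\Delta\|_1,\qquad\sum_k\|a_k\|_W\|b_k\|_W\le\|\Delta_W\|_1 .
\end{equation}
Let $r$ be the rank of $\Delta$. The singular value decompositions of $\Delta$ and $\Delta_W$ give $\Delta=XY^*=X_1Y_1^*$, where all four factors have $r$ linearly independent columns and
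$$\|X\|_2^2=\|Y\|_2^2=\|\Delta\|_1,\qquad\|W^{1/2}X_1\|_2^2=\|W^{1/2}Y_1\|_2^2=\|\Delta_W\|_1 .$$
Then $X_1=XT$ and $Y_1=Y(T^*)^{-1}$ for an invertible $r\times r$ matrix $T$. Write $T=U\diag(s_k)V$ with unitary $U,V$ and $s_k>0$. Let $a_k$ and $b_k$ be the columns of $XU$ and $YU$. The columns of $X_1V^*$ and $Y_1V^*$ are then $s_ka_k$ and $s_k^{-1}b_k$. Both inequalities in (\ref{simult}) follow from the Cauchy-Schwarz inequality.

Finally, $\|\Delta_K\|_1\le\sum_k\|a_k\|_K\|b_k\|_K$ and $\Tr R\Delta=\sum_k\operatorname{Re}\langle b_k,Ra_k\rangle$. Summing (\ref{vec}) over $k$ gives (\ref{master}).
\end{proof}

\begin{lemma}\label{ineq}
Let $W\ge\mu I$, $\mu>0$, be a diagonal matrix and $\Delta$ a Hermitian matrix.

\emph{A)} Let $k$ be a positive function on $[\mu,\infty)$, and let $r_0,r_1\ge0$ satisfy $\sqrt{k(w)k(w')}\le r_0+r_1\sqrt{ww'}$ for all $w,w'\ge\mu$. Then
$$
\Psi(\Delta_{k(W)})\le c^+t_++(\kappa-c^+)t_-,\qquad t_\pm=r_0\Tr[\Delta]_\pm+r_1\Tr[\Delta_W]_\pm .
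$$

\emph{B)} Let $G$ be regular, $x\ge\mu\ge1$ and $M=G(x)$. Then
$$
\Psi(\Delta_{G(W)})\le c^+M\Tr[\Delta]_++\big(\Lambda(x,\mu)-c^+M\big)\Tr[\Delta]_-+\frac{2c^+M}x\|\Delta_W\|_1 .
$$

Both claims also hold when $W=W_\mu$ and $\Delta$ is a difference of positive trace class operators of finite energy.
\end{lemma}

\noindent\textbf{Note:} For $c^+=c^-$ and $k(w)=w^\theta$, part A is the familiar Heinz-type interpolation inequality for the trace norm.

\begin{proof}
The last claim follows from the matrix case. Indeed, compress to the first $j$ vectors of an eigenbasis of $W_\mu$. The compressions of $\Delta$ and of its weighted versions converge in trace norm as $j\to\infty$.

Both inequalities have the form (\ref{master}). By Lemma \ref{two} we may assume that
$$\Delta=\begin{pmatrix}p&v\\v&q\end{pmatrix}\ \text{is real},\qquad W=\diag(w_0,w_1).$$
Let $K=\diag(k_0,k_1)$ denote $k(W)$ in part A and $G(W)$ in part B.

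\smallskip
A) Normalize $c^+=1$ and put $\nu=C/2$. Then $\frac{c^+-c^-}2=1-\nu$ and $\kappa-c^+=\nu^2\ge c^-$. If $\Delta$ is semidefinite, the claim follows from $K\le r_0I+r_1W$. So let $\det\Delta<0$.

Suppose that $pq\ge0$. Then $\Tr\Delta_K$ lies between $0$ and $\Tr(r_0I+r_1W)\Delta=t_+-t_-$. By the hypothesis and the Cauchy-Schwarz inequality,
$$|\det\Delta_K|^{1/2}\le r_0|\det\Delta|^{1/2}+r_1|\det\Delta_W|^{1/2}\le\sqrt{t_+t_-}.$$
Since (\ref{psi2}) is convex in the trace,
$$\Psi(\Delta_K)\le\max\{2\nu\sqrt{t_+t_-},\ t_++c^-t_-\}\le t_++\nu^2t_- .$$

Now suppose that $pq<0$, say $p>0>q$. Write
$$Z=r_0\Delta+r_1\Delta_W=\begin{pmatrix}P&V\\V&-U\end{pmatrix},\qquad \Delta_K=\begin{pmatrix}p'&v'\\v'&-u'\end{pmatrix}.$$
Then $0\le p'\le P$, $0\le u'\le U$ and $|v'|\le|V|$. The eigenvalues $a$ and $-b$ of $Z$ satisfy $0\le a\le t_+$ and $0\le b\le t_-$. The expression
$$\Psi(\Delta_K)=\nu\sqrt{(p'+u')^2+4v'^2}+(1-\nu)(p'-u')$$
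increases with $p'$ and $|v'|$ and is convex in $u'$. It is therefore at most the larger of $\Psi(Z)\le a+\nu^2b$ and $\nu\sqrt{P^2+4V^2}+(1-\nu)P$.

Put $y=a-P\ge0$. Then $V^2=y(b+P)$ and $b-y=U\ge0$. Hence
\begin{multline*}
(y+\nu^2b+\nu P)^2-\nu^2(P^2+4V^2)\\
=(y-\nu^2b)^2+2\nu P\big((1-\nu)^2y+\nu^2(b-y)\big)\ge0 .
\end{multline*}
Thus the second quantity is also at most $a+\nu^2b$. This proves A.

\smallskip
B) Let $w_0\le w_1$. Write the right side of the claim as $\Psi_0(\Delta)+2e$, where $e=c^+M\|\Delta_W\|_1/x$. By (\ref{Lrange}), the sublinear functional $\Psi_0$ satisfies $M\Psi\le\Psi_0\le c^+M\|\cdot\|_1$. We also use that $G(w)\le Mw/x$ for $w\ge x$.

If $w_1\le x$, then $K\le MI$, and so $\Psi(\Delta_K)\le M\Psi(\Delta)$.

If $w_0w_1>x^2$, then $\sqrt{k_0k_1}\le G(\sqrt{w_0w_1})\le M\sqrt{w_0w_1}/x$. So the off-diagonal part of $\Delta_K$ contributes at most $e$ to $\Psi$. Since $k_i\le M+Mw_i/x$, the diagonal part contributes at most $M\Psi(\Delta)+e$.

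In the remaining case $w_1>x$ and $w_0w_1\le x^2$. Let $\Delta'$ be $\Delta$ with $q$ replaced by $0$. This replacement changes each of $\Psi(\Delta_K)$ and $\Psi_0(\Delta)$ by at most $e$. So it suffices to show that
$$\Psi(\Delta'_K)=\tfrac C2\sqrt{k_0^2p^2+4k_0k_1v^2}+\tfrac{c^+-c^-}2k_0p\le\Psi_0(\Delta').$$
For $p\ge0$, the inequalities $k_0\le M$ and $k_0k_1\le M^2$ give $\Psi(\Delta'_K)\le M\Psi(\Delta')$.

For $p<0$, scale $\Delta'$ so that its negative eigenvalue is $-1$. Then $p=-u$ and $v^2=1-u$ for some $u\in(0,1]$, and $\Psi_0(\Delta')=\Lambda(x,\mu)-c^+uM$. With $s=x/w_0\in[1,x/\mu]$ we have $k_0=G(x/s)$ and $k_1\le G(xs)$. Hence $\Psi(\Delta'_K)+c^+uM=\phi_u(k_0,k_1,M)\le\Lambda(x,\mu)$.
\end{proof}

Let $G$ be regular and $\mu,x\ge1$. Suppose that $\Tr[\Delta]_\pm\le\eps$ and $\Tr[\Delta_W]_\pm\le\eps x$. Then part A and (\ref{tangent}) give
\begin{equation}\label{regA}
\Psi(\Delta_{G(W)})\le\kappa\,\eps G(x),\qquad\|\Delta_{G(W)}\|_1\le2\eps G(x).
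\end{equation}
The second inequality is the case $c^+=c^-=1$ of the first.

\subsection{General results}

For $\mu>0$ define
$$
F^\sharp_\mu(x)=\inf\big\{r_0+r_1x:\ r_0,r_1\ge0,\ \sqrt{F(w)F(w')}\le r_0+r_1\sqrt{ww'}\ \ \forall\, w,w'\ge\mu\big\}.
$$
The first theorem does not use condition (R).

\begin{theorem}\label{explicit}
Let $E,\mu>0$, $\eps\in(0,1]$ and $R=F^\sharp_\mu((E+\mu)/\eps)$. Then
\begin{equation}\label{main1}
\Omega(E,\eps)\le(1+\lambda_\mu)\,\kappa\,\eps R+Dg(\eps)+D\eps\,g\big(2R/F(\mu)\big).
\end{equation}
For fixed $E$ and $\mu$, the right side tends to zero as $\eps\to0$.
\end{theorem}

\begin{remark}
With $\kappa$ replaced by $\frac54C$, the bound holds for every function in $\widehat L^m_n(C,D)$. If $\ln F(e^t)$ is concave for $e^t\ge\mu$, then every tangent line to $F$ is admissible in the definition of $F^\sharp_\mu$. In that case $R=F((E+\mu)/\eps)$.
\end{remark}

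\begin{proof}
Let $\Delta=\rho-\sigma$, $W=W_\mu$ and $K=F(W)$. We have $\Tr[\Delta]_\pm\le\eps$, and (\ref{jordan}) gives $\Tr[\Delta_W]_\pm\le E+\mu$. Lemma \ref{ineq}A yields $\Psi(\Delta_K)\le\kappa\eps R$ and $\|\Delta_K\|_1\le2\eps R$.

Apply Lemma \ref{afw} with $r=1$ to $\Delta=\Delta^K_+-\Delta^K_-$. The traces of $\Delta^K_\pm$ are at most $2\eps R/F(\mu)$. By Lemma \ref{lin} and (\ref{jordan}),
$$c^+C_m(\Delta^K_+)+c^-C_m(\Delta^K_-)\le(1+\lambda_\mu)\Psi(\Delta_K).$$
Since $\rho$ and $\sigma$ can be interchanged, (\ref{main1}) follows.

For $\mu\le w\le w'$ we have
$$\frac{F(w)F(w')}{ww'}\le\frac{F(\mu)}\mu\cdot\frac{F(w')}{w'},$$
which tends to zero as $w'\to\infty$. So every $r_1>0$ is admissible with some $r_0$, and $F^\sharp_\mu(x)=o(x)$. Hence $\eps R\to0$. The last term of (\ref{main1}) equals $Dh(2\eps R/F(\mu),\eps)$, so it tends to zero as well.
\end{proof}

The following is the main result.

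\begin{theorem}\label{exact}
Assume condition \emph{(R)}, and let $\Lambda$ be defined by (\ref{Lambda}).

\emph{A)} As $\eps\to0$, uniformly in $E\ge1$,
\begin{equation}\label{main2}
\Omega(E,\eps)\le(1+o(1))\big(\eps\Lambda(E/\eps,E)+Dg(\eps)\big).
\end{equation}

\emph{B)} If $D>0$ and the system $B$ is infinite-dimensional, then (\ref{main2}) is an asymptotic equality, uniformly in $E\geq1$.
\end{theorem}

\begin{remark}\label{sym}
By (\ref{Lrange}), the term $\Lambda(E/\eps,E)$ in (\ref{main2}) can be replaced by $\kappa F(E/\eps)$. If $c^+=c^-$, then $\kappa=C$. In that case (\ref{source}) holds for all states of energy at most $E$ up to a factor $1+o(1)$.
\end{remark}

\begin{remark}\label{unif}
Rescaling $H$ replaces the threshold $E\ge1$ by any positive one. The proof shows that the $o(1)$ in part A is also uniform over all $c^\pm$ with a given sum $C$.
\end{remark}

In the proofs of both parts, limits are taken along an arbitrary sequence of pairs $(E,\eps)$ with $E\ge1$ and $\eps\to0$. We put
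$$x=E/\eps,\qquad M=G(x),\qquad\vartheta=\vartheta(x).$$
Thus $x,M\to\infty$ and $\vartheta\to\theta$. If $\theta=0$, we also fix numbers $T\to\infty$ such that $T^\vartheta\to1$.

\begin{proof}[Proof of Theorem \ref{exact}A]
Fix $\eta>0$. Choose $\mu_0\ge1$ so that $(1+\lambda_\mu)F(w)\le(1+\eta)G(w)$ whenever $w\ge\mu\ge\mu_0$. By Lemma \ref{lin},
\begin{equation}\label{linG}
C_m(\tau)\le(1+\eta)\Tr G(W_\mu)\tau\qquad(\mu\ge\mu_0).
\end{equation}
Let $\Delta=\rho-\sigma$ for a pair of states as in the definition of $\Omega$.

\smallskip
\emph{The case $\theta=0$.} Take $\mu=\mu_0E$ and $K=G(W_\mu)$. For small $\eps$ we have $x\ge\mu$. We claim that
\begin{equation}\label{shift}
\Lambda(Tx,\mu)\le T^{2\vartheta}\Lambda(x,\mu)\le T^{2\vartheta}\Lambda(x,E).
\end{equation}
Given $s\in[1,Tx/\mu]$, put $s'=\max\{1,s/T\}\le x/\mu$. By (\ref{slope}),
$$G(Tx/s)\le T^\vartheta G(x/s'),\quad G(Txs)\le T^{2\vartheta}G(xs'),\quad G(Tx)\le T^\vartheta G(x).$$
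So (\ref{shift}) follows from the monotonicity and homogeneity of $\phi_u$.

Apply Lemma \ref{ineq}B at the point $Tx$, using $\|\Delta_{W_\mu}\|_1\le2(1+\mu_0)E$. This gives
$$\Psi(\Delta_K)\le\eps T^{2\vartheta}\Lambda(x,E)+4c^+(1+\mu_0)T^{\vartheta-1}\eps M=(1+o(1))\,\eps\Lambda(x,E).$$
By (\ref{regA}) at the point $(1+\mu_0)x$, the operators $\Delta^K_\pm$ have traces $O(\eps M)$. Lemma \ref{afw} with $r=1$ and (\ref{linG}) now give
$$f(\rho)-f(\sigma)\le(1+\eta+o(1))\,\eps\Lambda(x,E)+Dg(\eps)+O(\eps\ln M).$$
The last term is $o(\eps\Lambda(x,E))$, and $\eta$ is arbitrary.

\smallskip
\emph{The case $\theta>0$.} For fixed $s$, (\ref{slope}) gives $G(x/s)/M\to s^{-\theta}$ and $G(xs)/M\to s^\theta$. For $u=1-(C/2c^+)^2$ we have $c^+u+C\sqrt{1-u}=\kappa$. With this $u$,
\begin{equation}\label{powerchoice}
\phi_u\big(G(x/s),G(xs),M\big)\ge\big(\kappa-Cs^{-\theta}-o(1)\big)M .
\end{equation}
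Together with (\ref{Lrange}) this shows that
\begin{equation}\label{powerL}
\Lambda(x,E)\sim\kappa M .
\end{equation}

Replacing $E$ by $E+\mu$ would now change the leading term, so we treat the low energy levels separately. Let $W=W_{\mu_0}$ and $K=G(W)$. Let $P$ be the spectral projector of $H$ for $[0,\mu_0]$, and put $Q=I-P$. Write $P=\sum_{i=1}^dP_i$ with $P_i=|e_i\rangle\langle e_i|\otimes I_B$, where the $e_i$ belong to a product eigenbasis of $H$ on $A$. The number $d$ does not depend on $E$ or $\eps$. We have
$$\Delta=Q\Delta Q+P\Delta P+\sum_{i=1}^d(P_i\Delta Q+Q\Delta P_i).$$
The positive and negative parts of each term have trace at most $\eps$. For the last $d$ terms this follows from $2\|P_i\Delta Q\|_1\le\|P\Delta Q+Q\Delta P\|_1\le\|\Delta\|_1$. We decompose each term and estimate its contribution to the sum in Lemma \ref{afw}.

For $Q\Delta Q$ use (\ref{jordan}) with the weight $K$. Since $WQ=HQ$, we have $\Tr[(Q\Delta Q)_W]_\pm\le E$. By (\ref{regA}) and (\ref{linG}), the contribution is at most $(1+\eta)\kappa\eps M$, and the traces are $O(\eps M)$.

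For $P\Delta P$ use the ordinary Jordan decomposition. The contribution is at most $C\eps F(\mu_0)$.

For the $i$-th remaining term put $V_\pm=\eps^{-1/2}P_i\pm\eps^{1/2}Q$ and
$$\alpha_i=\tfrac12(V_+\rho V_++V_-\sigma V_-),\qquad\beta_i=\tfrac12(V_-\rho V_-+V_+\sigma V_+).$$
Then $\alpha_i-\beta_i=P_i\Delta Q+Q\Delta P_i$, and both operators have trace at most $1/\eps$. Dephasing $A$ in the product eigenbasis does not decrease $C_m$. After dephasing, the $A$-marginal of either operator is the sum of two parts. One is a pure product state of weight at most $1/\eps$. The other has trace at most $\eps$ and energy at most $\eps E$. Hence
$$C_m(\alpha_i),\ C_m(\beta_i)\le\eps F(E)+m\,h(1/\eps,\eps)=\eps F(E)+m\eps\,g(\eps^{-2}).$$

Lemma \ref{afw} with $r=d+2$ gives
$$f(\rho)-f(\sigma)\le(1+\eta)\kappa\eps M+\eps\,O\big(F(E)+\ln(1/\eps)+\ln M\big).$$
By (\ref{slope}), $M\ge\eps^{-\theta}G(E)$. Also $F=O(G)$ on $[1,\infty)$. So the remainder is $o(\eps M)$, and (\ref{main2}) follows from (\ref{powerL}).
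\end{proof}

\subsection{Extremal functions}

To prove part B we need subspaces of prescribed energy and dimension. We also need almost linear functions which satisfy (\ref{dom}) exactly. Let $\cN(w)$ be the number of eigenvalues of $H$ on $A$ not exceeding $w$, counted with multiplicity. The first lemma is a Tauberian statement of a standard kind.

\begin{lemma}\label{count}
Under \emph{(R)}, $\ln\cN(w)\sim F(w)$ as $w\to\infty$.
\end{lemma}

\begin{proof}
Clearly $\ln\cN(w)\le F(w)$. Fix $t>1$ and split the Gibbs state of energy $w$ at the level $tw$. If $q$ is the weight of the upper part, then
\begin{equation}\label{split}
F(w)\le\ln\cN(tw)+qF(w/q)+\ln2 .
\end{equation}
If $\theta=0$, the inequality $q\le1/t$ gives $\liminf\ln\cN/F\ge1-1/t$. Let $t\to\infty$.

If $\theta>0$, let $l$ be a tangent line to $F$ at $w$. The function $l-F$ is nonnegative, and it is nondecreasing on $[w,\infty)$. Bounding the entropies of the two parts by $F$ gives $q\,(l-F)(tw)\le\ln2$. Moreover,
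$$(l-F)(tw)\ge2F\big(\tfrac{1+t}2w\big)-F(w)-F(tw)\to\infty,$$
because $t\mapsto t^\theta$ is strictly concave. Hence $q\to0$. For every fixed $q_0>0$ we then have, for large $w$, $qF(w/q)\le q_0F(w/q_0)\sim q_0^{1-\theta}F(w)$. So (\ref{split}) gives $\liminf\ln\cN/F\ge t^{-\theta}$. Let $t\to1$.
\end{proof}

Let $e_0,e_1,\ldots$ be an eigenbasis of $H$ on $A$, listed by nondecreasing energy. Let $e'_0,e'_1,\ldots$ be orthonormal vectors of $B$. Given positive integers $d_0,\ldots,d_3$, put
$$\varphi_j=d_j^{-1/2}\sum_{i=1}^{d_j}e_{4i+j}\otimes e'_{4i+j},\qquad j=0,1,2,3 .$$
Let $V$ be the isometry sending the standard basis of $\mathbb C^4$ to these vectors. For a state $\varrho$ of $AB$ define the positive $4\times4$ matrix
$$\Gamma(\varrho)=V^*(I-\varrho_A)\,\varrho\,(I-\varrho_A)V ,$$
where $\varrho_A$ stands for $\varrho_A\otimes I_B$.

\begin{lemma}\label{embed}
\emph{A)} The $(j,k)$ entry of $\Gamma(\varrho)-V^*\varrho V$ is a Lipschitz function of $\varrho$ in the trace norm, with constant $7/\sqrt{\min\{d_j,d_k\}}$.

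\emph{B)} We have $\Tr\Gamma(\varrho)\le\min\{1,S(\varrho_A)\}$. As $d=\min_jd_j\to\infty$, uniformly in $\varrho$,
$$\sum_j\Gamma_{jj}(\varrho)\ln d_j\le(1+o(1))\,S(\varrho_A).$$
\end{lemma}

\begin{proof}
A) The entry equals $\langle\varphi_j|\varrho_A\varrho\varrho_A-\varrho_A\varrho-\varrho\varrho_A|\varphi_k\rangle$. For any trace class $Y$ we have $\|Y_A\varphi_j\|\le\|Y_A\|_2/\sqrt{d_j}\le\|Y\|_1/\sqrt{d_j}$. So the three terms come from multilinear forms of degrees $3$, $2$ and $2$, each of norm at most $\min\{d_j,d_k\}^{-1/2}$.

B) Put $\omega=\varrho_A$. Then $\Tr\Gamma(\varrho)\le\Tr\omega(I-\omega)^2\le\min\{1,S(\omega)\}$.

Let $\Pi_j$ be the projector on the span of $e_{4i+j}$, $1\le i\le d_j$. Put $\gamma=(\ln d)^{-1/2}$. Let $R_j$ be the spectral projector of $\omega$ for the eigenvalues exceeding $d_j^{\gamma-1}$. Its rank is at most $d_j^{1-\gamma}$. We have $\Gamma_{jj}(\varrho)^{1/2}\le a_j+b_j$, where
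$$a_j=\|\varrho^{1/2}(I-\omega)(I-R_j)\varphi_j\|,\qquad b_j=\|\varrho^{1/2}(I-\omega)R_j\varphi_j\| .$$
Since $|\varphi_j\rangle\langle\varphi_j|\le\Pi_j\otimes I_B$,
$$a_j^2\le\Tr\Pi_j\,\omega(I-R_j)\le\frac{\Tr\Pi_j(-\omega\ln\omega)}{(1-\gamma)\ln d_j}.$$
Also $b_j^2\le\Tr\omega(I-\omega)^2\cdot\|R_j\varphi_j\|^2\le S(\omega)\,d_j^{-\gamma}$. The projectors $\Pi_j$ are mutually orthogonal, so Minkowski's inequality gives
$$\sum_j\Gamma_{jj}(\varrho)\ln d_j\le S(\omega)\Big((1-\gamma)^{-1/2}+\big(\textstyle\sum_jd_j^{-\gamma}\ln d_j\big)^{1/2}\Big)^2 .$$
The claim follows because $d_j^{-\gamma}\le e^{-\sqrt{\ln d_j}}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}B]
Fix $\eta\in(0,1/4)$. All statements below hold for sufficiently small $\eps$. The constants in $O(\eta)$ depend only on $C$.

\smallskip
\emph{Step 1: the parameters.} Write $(w_0,w_1,w_2)=(x/s,xs,x)$ and $k_j=G(w_j)$. We choose $u$ and $s$ so that, for some constant $\eta'>0$,
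\begin{equation}\label{choice}
\begin{gathered}
s\ge\eta^{-2},\qquad\delta:=s\eps\to0,\qquad k_0\ge\eta'M,\qquad k_1\le\eta sM,\\
\phi_u(k_0,k_1,k_2)\ge\Lambda(x,E)-O(\eta)M .
\end{gathered}
\end{equation}
If $\theta>0$, take a sufficiently large fixed $s$, and use (\ref{powerchoice}), (\ref{Lrange}) and $\theta<1$.

If $\theta=0$, start with a maximizer in (\ref{Lambda}) and modify $s$ three times.
\begin{enumerate}
\item Replace $s$ by $\max\{1,s/T\}$. Then $k_0$ does not decrease, $k_1$ decreases at most by the factor $T^\vartheta\to1$, and $s\eps\to0$.
\item If $k_0<\eta M$, decrease $s$ until $k_0=\eta M$. The product $k_0k_1$ does not decrease, so by (\ref{phi}) the loss in $\phi_u$ is at most $C\eta M$.
\item If $s<\eta^{-2}$, replace it by $\eta^{-2}$. Both $k_0$ and $k_1$ are $(1+o(1))M$ before and after this change.
\end{enumerate}
Finally, $k_1\le s^\vartheta M\le\sqrt s\,M\le\eta sM$. This gives (\ref{choice}).

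In both cases $k_0k_1\le M^2$, so all three $k_j$ lie in $[\eta'M,M/\eta']$.

\smallskip
\emph{Step 2: the states.} Let $W=\diag(w_0,w_1,w_2)$ and $K=G(W)$. Let $Z$ be $Z_u$ with its middle diagonal entry replaced by $-u/s$. Then $Z_W/x$ is obtained from $Z$ by interchanging the first two coordinates. So the positive and negative parts of both matrices have traces in $[1-\eta,1+\eta]$. For $\Delta=(1-\eta)\eps Z$ we obtain from (\ref{choice})
\begin{equation}\label{Dprop}
\begin{gathered}
(1-2\eta)\eps\le\Tr[\Delta]_\pm\le\eps,\qquad\Tr[\Delta_W]_\pm\le(1-\eta^2)E,\\
\Psi(\Delta_K)\ge(1-O(\eta))\,\eps\Lambda(x,E).
\end{gathered}
\end{equation}
In particular, $\Tr\Delta^W_\pm\le E/w_0=\delta$.

Put $w_3=E\delta^{-1/4}$ and $d_j=\lfloor\cN(w_j)/4\rfloor-1$ for $j=0,\ldots,3$. All $w_j$ tend to infinity, so $\ln d_j\sim G(w_j)$ by Lemma \ref{count}. By construction, $V^*HV\le\diag(w_0,\ldots,w_3)$. Let $\omega_0$ be the projector on $e_0\otimes e_0'$, and define
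\begin{align*}
\rho&=V(\Delta^W_+\oplus\sqrt\delta)V^*+(1-\sqrt\delta-\Tr\Delta^W_+)\,\omega_0,\\
\sigma&=V(\Delta^W_-\oplus\sqrt\delta)V^*+(1-\sqrt\delta-\Tr\Delta^W_-)\,\omega_0 .
\end{align*}
These are states of energy at most $(1-\eta^2+\delta^{1/4})E\le E$. Their distance is $\frac12\|\rho-\sigma\|_1=\max_\pm\Tr[\Delta]_\pm\le\eps$.

\smallskip
\emph{Step 3: the term $\eps\Lambda$.} Let $P_\pm$ be the support projectors of $[\Delta_K]_\pm$. Put
$$X=K^{1/2}(c^+P_+-c^-P_-)K^{1/2},\qquad f_1(\varrho)=\Tr(X\oplus0)\Gamma(\varrho).$$
Since $-c^-K\le X\le c^+K$, Lemma \ref{embed}B gives
$$-(1+o(1))c^-S(\varrho_A)\le f_1(\varrho)\le(1+o(1))c^+S(\varrho_A).$$
By Lemma \ref{embed}A, $f_1$ is a linear function plus a Lipschitz function with constant $O(Me^{-\eta'M/3})=o(1)$. The defect of a function with Lipschitz constant $L$ is at most $4Lp(1-p)\le4Lh_2(p)$ in absolute value. Hence the defect of $f_1$ is $o(1)h_2(p)$, uniformly in $p$ and in the states. Moreover,
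$$f_1(\rho)-f_1(\sigma)=\Tr X\Delta+o(\eps)=\Psi(\Delta_K)+o(\eps).$$

\smallskip
\emph{Step 4: the term $Dg(\eps)$.} Put $z(\varrho)=\frac12\Tr(\operatorname{sign}\Delta\oplus1)\Gamma(\varrho)$. By Lemma \ref{embed}, $|z(\varrho)|\le\frac12\min\{1,S(\varrho_A)\}$, and $z$ is a linear function plus a Lipschitz function with constant $o(1)$. Both summands vanish at $\omega_0$. Therefore
$$z_0:=z(\sigma)=(\tfrac12+o(1))\sqrt\delta\ge\sqrt\eps/3$$
and
$$z(\rho)-z_0=\tfrac12\|\Delta\|_1+o(\eps)\ge(1-3\eta)\eps .$$
Define
$$\chi(t)=\min\{\eps,\max\{t-z_0,0\}\},\qquad f_2(\varrho)=D\ln(1/\eps)\,\chi(z(\varrho)).$$
Then $f_2(\rho)-f_2(\sigma)\ge(1-3\eta)D\eps\ln(1/\eps)$. Since $\chi(t)\le\eps|t|/z_0$, we also have $0\le f_2(\varrho)\le o(1)S(\varrho_A)$.

We estimate the defect of $\chi\circ z$ at states $\varrho_1,\varrho_2$ with weights $p\le\frac12$ and $1-p$. Put $z_i=z(\varrho_i)$ and $\bar z=pz_1+(1-p)z_2$. The value of $z$ at the mixture is $\bar z+o(1)p$. So the absolute value of the defect is at most
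$$\min\big\{\eps,\ |\chi(\bar z)-\chi(z_2)|+p\eps+o(1)p\big\}.$$
If $\chi(\bar z)\ne\chi(z_2)$, the segment between $z_2$ and $\bar z$ contains a point $z_*$ of $[z_0,z_0+\eps]$. In that case
$$|\bar z-z_2|=\frac p{1-p}|z_1-\bar z|\le\frac p{1-p}|z_1-z_*|\le\Big(\frac12+o(1)\Big)\frac p{1-p}.$$
For $p\le2\eps$ we use this estimate together with $h_2(p)\ge p\ln\frac1{2\eps}$. For $2\eps\le p\le\frac12$ we use the bound $\eps$ together with $h_2(p)\ge2\eps\ln\frac1{2\eps}$. In both ranges the defect of $f_2$ is at most $(D/2+o(1))h_2(p)$ in absolute value.

\smallskip
\emph{Step 5: conclusion.} Recall that $S(\varrho_A)\le C_m(\varrho)$, $c^+>0$ and $D>0$. By Steps 3 and 4, the function $f=(1-\eta)(f_1+f_2)$ belongs to $L(c^+,c^-,D)$, with $d^\pm=D/2$. Since $g(\eps)\sim\eps\ln(1/\eps)$, these steps and (\ref{Dprop}) give
$$f(\rho)-f(\sigma)\ge(1-O(\eta)-o(1))\big(\eps\Lambda(x,E)+Dg(\eps)\big).$$
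As $\eta$ is arbitrary, the proof is complete.
\end{proof}

\begin{remark}\label{comm}
Take $s=1$ and $Z=\diag(1,-1,0)$ in Steps 2--5. Then $\rho$ and $\sigma$ commute, and $\Psi(Z_K)=CM$. So, under the hypotheses of Theorem \ref{exact}B, bound (\ref{source}) is asymptotically exact for commuting states. The factors $\kappa_0$ and $5/4$ below are therefore caused by non-commutativity alone.
\end{remark}

\section{Applications to quantum systems and channels}

\subsection{Oscillators and Hamiltonians with power growth of the entropy}

Define $\Omega_{C,D}(E,\eps)$ in the same way as $\Omega(E,\eps)$, with $f$ ranging over the whole class $\widehat L^m_n(C,D)$.

\begin{proposition}\label{consts}
Let $C,D>0$ and let $B$ be infinite-dimensional.

\emph{A)} Suppose that $F(x)\sim\ell\ln x$, as for an $\ell$-mode oscillator. Then, as $\eps\to0$ and uniformly in $E\ge1$,
$$\Omega_{C,D}(E,\eps)\le(1+o(1))\big(\kappa_0C\eps F(E/\eps)+Dg(\eps)\big),$$
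with $\kappa_0$ defined in (\ref{kappa0}). For every fixed $E>0$,
$$\lim_{\eps\to0}\frac{\Omega_{C,D}(E,\eps)}{\eps\ln(1/\eps)}=\kappa_0C\ell+D .$$

\emph{B)} Suppose that \emph{(R)} holds with $\theta>0$. Then, as $\eps\to0$ and uniformly in $E\ge1$,
$$\Omega_{C,D}(E,\eps)\sim\tfrac54\,C\eps F(E/\eps).$$

The upper bounds hold for every system $B$ and every $D\ge0$.
\end{proposition}

\begin{proof}
For fixed $C$, the quantity $\Lambda$ is a maximum of affine functions of $c^+\in[C/2,C]$. By (\ref{Lrange}) it is minimal at $c^+=C/2$, so it is maximal at $c^+=C$. By Theorem \ref{exact} and Remark \ref{unif}, it suffices to evaluate $\Lambda$ for $c^-=0$. Part B now follows from (\ref{powerL}), since $\kappa=\frac54C$ and $g(\eps)=o(\eps M)$.

For part A take $G(w)=\ell\ln(ew)$. Then $G(x/s)=(1-y)M$ and $G(xs)=(1+y)M$ with $y=\ln s/\ln(ex)\in[0,1)$. For fixed $E$, every $y<1$ is allowed once $\eps$ is small. Writing the top eigenvalue as a maximum over unit vectors $(\sqrt t,\sqrt{1-t})$, and putting $v=\sqrt{1-u}$, we get
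$$\frac{\phi_u}{CM}=\max_{0\le t\le1}\big[(1-v^2)(1-a)+2v\sqrt\zeta\,\big],$$
where $a=(1-y)t$ and $\zeta=(1-y^2)t(1-t)$. The bracket vanishes if $a=1$. Otherwise it is at most
$$1-a+\frac\zeta{1-a}=1+\frac{a\,y(1-2t)}{1-a},$$
with equality at $v=\sqrt\zeta/(1-a)$.

This exceeds $1$ only if $0<t<\frac12$. In that range $\xi=\sqrt{2a}\le1$ and
$$y(1-2t)=1+2a-(a/t+2t)\le(1-\xi)^2 .$$
Hence $\phi_u\le\kappa_0CM$.

Conversely, given $\xi\in(0,1)$, both estimates are equalities for
$$t=\xi/2,\qquad y=1-\xi,\qquad v=\frac{\xi(2-\xi)}{2-\xi^2}\le1 .$$
So the value $\kappa_0CM$ is attained. The optimal $\xi=0.5391\ldots$ is the root of $\xi^3-4\xi+2$ in $(0,1)$.
\end{proof}

\subsection{Characteristics of a channel under an input energy constraint}

Let $m=1$, and let $\Phi$ be an arbitrary channel from $A$ to a system $A'$. No constraint is imposed on the output.

The coherent information $I_c(\Phi,\rho)$ of an input state with finite entropy satisfies $|I_c(\Phi,\rho)|\le S(\rho)$. Its defect is the difference of the Holevo quantities of a binary ensemble at the outputs of $\Phi$ and of its complement. Hence it belongs to $L(1,1,2)$.

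The output mutual information $I(A'\!:\!B)_{\Phi\otimes\mathrm{Id}(\rho)}$ lies between $0$ and $2S(\rho_A)$ and satisfies (\ref{laa}) with $d^\pm=1$. Hence it belongs to $L(2,0,2)$. For these known properties see \cite[Section 4]{Adv} and \cite[Section 2]{Sh}.

Theorem \ref{explicit}, Remark \ref{sym} and Proposition \ref{consts} give the following.

\begin{proposition}
Under the Gibbs condition, both functions are uniformly continuous on the states with input energy at most $E$, with a modulus independent of $\Phi$.

If \emph{(R)} holds, then for such states with $\frac12\|\rho-\sigma\|_1\le\eps$,
\begin{align*}
|I_c(\Phi,\rho)-I_c(\Phi,\sigma)|&\le(1+o(1))\big(2\eps F(E/\eps)+2g(\eps)\big),\\
|I(A'\!:\!B)_{\Phi\otimes\mathrm{Id}(\rho)}-I(A'\!:\!B)_{\Phi\otimes\mathrm{Id}(\sigma)}|&\le(1+o(1))\big(\tfrac52\eps F(E/\eps)+2g(\eps)\big)
\end{align*}
as $\eps\to0$, uniformly in $\Phi$ and $E\ge1$. If $A$ is a multi-mode oscillator, the constant $\frac52$ can be replaced by $2\kappa_0<2.073$.
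\end{proposition}

For an $\ell$-mode input and fixed $E$, the coefficients of $\eps\ln(1/\eps)$ are thus at most $2\ell+2$ and $2.073\,\ell+2$. Theorem 1 of \cite{Adv} gives $4\ell+2$ for both.

\section{Remarks on the scope of the results}

Theorem \ref{exact}B is a statement about the class, and the extremal functions depend on $E$ and $\eps$. It shows that (\ref{dom}) and (\ref{laa}), with given $c^\pm$ and $D$, imply no better leading term. Individual functions can obey better bounds. So might subclasses with prescribed $d^+$ and $d^-$, such as concave functions, since our examples have $d^+=d^-$.

Without condition (R), Theorem \ref{explicit} and Lemma \ref{two} remain valid, but we have not proved a matching lower bound. We have also not determined $\Omega(E,\eps)$ at a fixed positive $\eps$.

\begin{thebibliography}{99}

\bibitem{AF} R.~Alicki, M.~Fannes, ``Continuity of quantum conditional information'', J. Phys. A \textbf{37}, L55 (2004).

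\bibitem{Arv} W.~Arveson, ``Interpolation problems in nest algebras'', J. Funct. Anal. \textbf{20}, 208--233 (1975).

\bibitem{BDJS} S.~Becker, N.~Datta, M.G.~Jabbour, M.E.~Shirokov, ``Optimal continuity bound for the von Neumann entropy under energy constraints'', arXiv:2410.02686.

\bibitem{BCKLZ} M.~Berta, P.~Costa Rico, G.~Kossmann, L.~Lami, J.A.~Zeiss, ``Sharp continuity of quantum conditional entropy'', arXiv:2607.24687.

\bibitem{Doyle} J.~Doyle, ``Analysis of feedback systems with structured uncertainties'', IEE Proc. D \textbf{129}, 242--250 (1982).

\bibitem{Ad} M.E.~Shirokov, ``Adaptation of the Alicki-Fannes-Winter method for the set of states with bounded energy and its use'', arXiv:1609.07044.

\bibitem{Adv} M.E.~Shirokov, ``Advanced Alicki-Fannes-Winter method for energy-constrained quantum systems and its use'', arXiv:1907.02458.

\bibitem{CBM} M.E.~Shirokov, ``Uniform continuity bounds for characteristics of multipartite quantum systems'', arXiv:2007.00417.

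\bibitem{QC} M.E.~Shirokov, ``Continuity of characteristics of composite quantum systems'', arXiv:2201.11477.

\bibitem{Sh} M.E.~Shirokov, ``Close-to-optimal continuity bound for the von Neumann entropy and other quasi-classical applications of the Alicki-Fannes-Winter technique'', Lett. Math. Phys. \textbf{113}, 121 (2023); arXiv:2207.08791.

\bibitem{Sh24} M.E.~Shirokov, ``How to improve the semicontinuity bounds in [Lett. Math. Phys., 113, 121 (2023)]'', arXiv:2409.10546.

\bibitem{Sh25} M.E.~Shirokov, ``The Alicki-Fannes-Winter technique in the quasi-classical settings: advanced version and its applications'', arXiv:2505.00882.

\bibitem{W} A.~Winter, ``Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints'', Commun. Math. Phys. \textbf{347}, 291--313 (2016).

\end{thebibliography}

\end{document}
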